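# Rosen's Condition Characterizes Universal Solvability of Irreducible Quadratic and Integral Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which cost functions guarantee a Nash equilibrium for every choice of nonempty closed bounded convex strategy sets. We consider convex games whose costs are quadratic on Hilbert spaces, or smooth integral functionals on $L^p$, up to terms with completely continuous derivatives. If the noncompact interaction of the players is irreducible, we prove that this guarantee holds if and only if some positive weighting of the players makes the game monotone up to a completely continuous term. Thus the non-strict form of Rosen's uniqueness condition is necessary for existence, and solvability of all standard Nash problems implies solvability of all jointly convex generalized ones. For reducible games we obtain a necessary condition and, for Lipschitz principal parts on Hilbert spaces, the exact threshold for Tikhonov regularization. Applications to bilinear, optimal control and differential games are given.

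## 1 Introduction

Consider a game of $N$ players in which player $\nu$ selects $x^\nu$ from a real reflexive Banach space $X_\nu$. Put $X:=X_1\times\dots\times X_N$ and write $x=(x^\nu,x^{-\nu})$. Given costs $\theta_\nu:X\to\mathbb R$ and a set $\mathcal F\subseteq X$, the generalized Nash equilibrium problem (GNEP) consists of the coupled problems

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in\mathcal F. \tag{1}$$

Each $\theta_\nu(\cdot,x^{-\nu})$ is assumed to be convex and continuously differentiable. We call a set *admissible* if it is nonempty, closed, bounded and convex. For $\mathcal F=C_1\times\dots\times C_N$, problem (1) is a standard Nash equilibrium problem (NEP). The game $(\theta_1,\dots,\theta_N)$ is *universally solvable* if this NEP has an equilibrium for all admissible $C_\nu\subseteq X_\nu$.

In finite dimensions, every such game with continuous costs is universally solvable. Rosen [14] introduced a further condition, strict monotonicity of the weighted gradient map $(r_\nu D_{x^\nu}\theta_\nu)_\nu$, to obtain uniqueness. Carlson [3] carried this approach over to Banach spaces.

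In infinite dimensions, existence itself needs a hypothesis. For PDE-constrained games, it usually comes from compactness of the state equation [6]. Kanzow, Karl, Steck and Wachsmuth [7, Thm. 2.3] obtain a normalized equilibrium for every admissible $\mathcal F$ if the Nikaido-Isoda function is weakly lower semicontinuous in its first argument. Their analysis of the multiplier-penalty method rests on the same hypothesis. It is also sufficient that the gradient map be bounded and pseudomonotone in the sense of Brezis [2, 8].

Multiplying the costs by positive constants leaves the solutions of (1) unchanged, but it can create or destroy both of these hypotheses. So the existence theorems extend for free by rescaling the players. The question of this paper is whether anything lies beyond that extension: *is every universally solvable game a rescaled pseudomonotone game?*

The closest earlier result is due to Ernst and Théra [4]. They showed that the variational inequalities associated with a bounded linear operator on a Hilbert space are solvable on all admissible sets if and only if the operator is pseudomonotone; see [5] for an earlier unsolvable affine problem. This does not settle the question for games. An NEP tests the operator only on product sets, and pseudomonotonicity is not necessary there. Individual games without equilibria are known, for instance the Bayesian game of Simon [16], which has no measurable equilibrium. We are not aware of an earlier characterization.

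We answer the question affirmatively for irreducible games of quadratic or integral type (Assumption 2.2). For these games, Theorem 4.2 shows that the following are equivalent:

- all NEPs with admissible strategy sets are solvable;
- all GNEPs with an admissible joint constraint set are solvable;
- a single weight vector yields normalized equilibria for all these GNEPs;
- the noncompact part of the game satisfies Rosen's condition in non-strict form.

Along the way, the theorem of Ernst and Théra is extended to smooth nonlinear superposition operators on $L^p$ and to nonlinear completely continuous perturbations.

Section 2 introduces the class of games and a cone of matrices describing their noncompact part. In Section 3 we construct strategy sets without equilibrium from any matrix in this cone that has a negative principal minor. The characterization follows in Section 4, and Section 5 treats reducible games. Examples are worked out in Section 6, and Section 7 discusses the limits of the result.

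**Notation:** Weak convergence is written $\rightharpoonup$, duality pairings $\langle\cdot,\cdot\rangle$ and scalar products $(\cdot,\cdot)$. The symbol $|\cdot|$ stands for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $e_k$ is a standard unit vector. The principal submatrix of $M$ with index set $J$ is $M[J]$. An operator is *bounded* if it maps bounded sets to bounded sets, and *completely continuous* if it maps weakly convergent sequences to strongly convergent ones.

## 2 Preliminaries

### 2.1 Equilibria and Weighted Normalized Equilibria

A point $\bar x\in\mathcal F$ is a *generalized Nash equilibrium* if each $\bar x^\nu$ solves (1) for $x^{-\nu}=\bar x^{-\nu}$. For $r\in(0,\infty)^N$, it is an *$r$-normalized equilibrium* if

$$\sum_{\nu}r_\nu\theta_\nu(\bar x)\le\sum_\nu r_\nu\theta_\nu(y^\nu,\bar x^{-\nu})\qquad\forall y\in\mathcal F.$$

Every $r$-normalized equilibrium is a generalized Nash equilibrium, and the two notions agree on product sets.

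Let $F_\nu:=D_{x^\nu}\theta_\nu$, $F:=(F_\nu)_\nu$ and $F^r:=(r_\nu F_\nu)_\nu$. By convexity, the $r$-normalized equilibria are the solutions of the variational inequality

$$\mathrm{VI}(F^r,\mathcal F):\qquad \bar x\in\mathcal F,\quad\langle F^r(\bar x),y-\bar x\rangle\ge0\quad\forall y\in\mathcal F.$$

An operator $U:X\to X^*$ is *pseudomonotone* if $x_k\rightharpoonup x$ and $\limsup\langle U(x_k),x_k-x\rangle\le0$ imply $\langle U(x),x-y\rangle\le\liminf\langle U(x_k),x_k-y\rangle$ for all $y$. The following facts go back to Brezis [2]; see [8, Lem. 2.5, Cor. 4.2].

**Proposition 2.1.** *The sum of a continuous monotone operator and a completely continuous operator is pseudomonotone. If $U$ is bounded and pseudomonotone, then $\mathrm{VI}(U,\mathcal F)$ has a solution for every admissible $\mathcal F$.*

### 2.2 Principal Parts and Rosen's Condition

The next assumption is in force throughout Sections 2–5.

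**Assumption 2.2.** *We have $F=G+T$, where $T:X\to X^*$ is completely continuous and the principal part $G$ has one of the following forms.*

*(Q) The $X_\nu$ are Hilbert spaces and $G=A=(A_{\nu\mu})$ is a bounded linear operator.*

*(I) $X_\nu=L^p(\Omega;\mathbb R^{m_\nu})$, where $1<p<\infty$ and $\Omega\subset\mathbb R^d$ is nonempty, open and bounded, and $G(x)(\xi)=\Phi(\xi,x(\xi))$. Here $m:=\sum_\nu m_\nu$, and $\Phi:\Omega\times\mathbb R^m\to\mathbb R^m$ is measurable in $\xi$ and continuously differentiable in its second argument. For some $c,q\ge0$,*

$$|\Phi(\xi,v)|\le c(1+|v|)^{p-1},\qquad |D_v\Phi(\xi,v)|\le c(1+|v|)^q .$$

Case (Q) arises from quadratic costs and case (I) from costs $\int_\Omega f_\nu(\xi,x(\xi))\,d\xi$. Tracking terms governed by a compact solution operator, as in [7, Sec. 6], belong to $T$. Since $X$ is reflexive, $T$ maps bounded sets to relatively compact sets. In both cases $G$ is bounded and continuous.

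**Definition 2.3.** *Player $\mu$ **influences** player $\nu\ne\mu$ if $A_{\nu\mu}$ is not compact in case (Q), or if $D_{v^\mu}\Phi_\nu(\xi,\cdot)\not\equiv0$ for all $\xi$ in a set of positive measure in case (I). The strongly connected components of the resulting directed graph are called **classes**. The game is **irreducible** if there is only one class.*

**Definition 2.4.** *A set $J$ of players satisfies **Rosen's condition** with weights $r_\nu>0$, $\nu\in J$, if in case (Q)*

$$\liminf_{k\to\infty}\sum_{\nu,\mu\in J}r_\nu\,(A_{\nu\mu}a_k^\mu,a_k^\nu)\ge0\qquad\text{whenever }a_k\rightharpoonup0, \tag{2}$$

*and in case (I)*

$$\sum_{\nu,\mu\in J}r_\nu\,a^\nu\cdot D_{v^\mu}\Phi_\nu(\xi,v)\,a^\mu\ge0\qquad\text{for a.e. }\xi\text{ and all }v,a\in\mathbb R^m. \tag{3}$$

*If $J$ consists of all players, we say that the game satisfies the condition.*

This differs from the condition in [14] in two ways: it is not strict, and it involves only the noncompact part of the game.

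**Lemma 2.5.** *If the game satisfies Rosen's condition with weights $r$, then $F^r$ is the sum of a bounded continuous monotone operator and a completely continuous operator.*

*Proof.* In case (I), inequality (3) says that $(r_\nu\Phi_\nu(\xi,\cdot))_\nu$ is monotone for a.e. $\xi$.

In case (Q), let $S=S_+-S_-$ be the symmetric part of $A^r:=(r_\nu A_{\nu\mu})$, split into positive and negative parts. If $S_-$ were not compact, the spectral subspace of $S$ for some interval $(-\infty,-\varepsilon]$, $\varepsilon>0$, would contain an orthonormal sequence. This contradicts (2). Hence $A^r=(A^r+S_-)-S_-$ is monotone plus compact. □

### 2.3 Test Matrices

Both cases can be described by a set $\mathcal M\subseteq\mathbb R^{N\times N}$ of *test matrices*. In case (Q), it consists of the matrices

$$M_{\nu\mu}=\lim_{k\to\infty}(A_{\nu\mu}a_k^\mu,a_k^\nu), \tag{4}$$

where $(a_k)$ is any weakly null sequence for which these limits exist. In case (I), it consists of the matrices

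$$M_{\nu\mu}=\int_\Omega a^\nu(\xi)\cdot D_{v^\mu}\Phi_\nu(\xi,\hat x(\xi))\,a^\mu(\xi)\,d\xi,\qquad \hat x,a\in L^\infty(\Omega;\mathbb R^m). \tag{5}$$

In case (Q), the convexity statement below is a variant of the known convexity of the joint essential numerical range [12].

**Lemma 2.6.**

*(a) $\mathcal M$ is a convex cone, and $\operatorname{diag}(\zeta)M\operatorname{diag}(\zeta)\in\mathcal M$ for all $M\in\mathcal M$ and $\zeta\in\mathbb R^N$.*

*(b) A set $J$ satisfies Rosen's condition with weights $r$ if and only if $\sum_{\nu,\mu\in J}r_\nu M_{\nu\mu}\ge0$ for all $M\in\mathcal M$.*

*(c) If $\mu$ influences $\nu$, then $M_{\nu\mu}\neq0$ for some $M\in\mathcal M$.*

*Proof.* (a) Multiplying $a_k^\nu$ or $a^\nu$ by $\zeta_\nu$ gives the second assertion, which also shows that $\mathcal M$ is a cone. Now let $M,M'\in\mathcal M$.

In case (Q), let these matrices come from $(a_k)$ and $(b_k)$. After passing to a subsequence of $(b_k)$, we have

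$$|(A_{\nu\mu}a_k^\mu,b_k^\nu)|+|(A_{\nu\mu}b_k^\mu,a_k^\nu)|\le1/k\qquad\text{for all }\nu,\mu.$$

Then $(a_k+b_k)$ generates $M+M'$.

In case (I), we use Lyapunov's theorem that a nonatomic finite-dimensional vector measure has convex range [15, Thm. 5.5]. It gives a set $\Omega'\subseteq\Omega$ over which the two integrands in (5) have integrals $M/2$ and $M'/2$. Taking the first pair $(\hat x,a)$ on $\Omega'$ and the second on its complement generates $(M+M')/2$.

(b) In case (Q), every weakly null sequence has a subsequence that realizes the lower limit in (2) and along which all limits (4) exist. This gives the equivalence.

In case (I), one direction follows by integrating (3). For the other, take $\hat x\equiv v$ and $a=\chi_{\Omega'}a_0$, with $v,a_0\in\mathbb Q^m$ and $\Omega'$ measurable. This gives (3) for rational arguments outside a single null set, and continuity gives the rest.

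(c) In case (I), the choices just made show that $D_{v^\mu}\Phi_\nu(\xi,\cdot)\equiv0$ a.e. if $M_{\nu\mu}=0$ for all $M\in\mathcal M$.

In case (Q), there is a sequence $b_k\rightharpoonup0$ in $X_\mu$ with $\inf_k\|A_{\nu\mu}b_k\|>0$. Put $a_k^\mu:=b_k$ and $a_k^\nu:=A_{\nu\mu}b_k$, set the other components to zero, and pass to a subsequence along which (4) exists. □

## 3 Strategy Sets without Equilibria

We show that a negative principal minor of a test matrix rules out universal solvability. The first step is a model problem that remains unsolvable under certain perturbations. The second step reproduces this model inside the given game.

### 3.1 A Model Problem

Let $H:=L^2((0,1);\mathbb R^n)$ and $\|v\|_*^2:=\int_0^1|v(s)|^2\,ds/s$. For $\eta\in(0,1]$, define the ellipsoids

$$K_\nu:=\{\eta(1-s)e_\nu+v:\ \|v\|_*\le1\},\qquad\nu=1,\dots,n. \tag{6}$$

They are convex, closed by Fatou's lemma, and contained in the ball of radius $2$ in $H$. We regard $z=(z^1,\dots,z^n)\in H^n$ as a matrix-valued function with rows $z^\nu(s)$.

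**Proposition 3.1.** *Let $M\in\mathbb R^{n\times n}$ have negative determinant, and let all its other principal minors be nonnegative. Then there are $\eta,\delta\in(0,1]$ with the following property. If $|\tilde M-M|\le\delta$ and $h\in H^n$ satisfies $|h(s)|\le\delta(1-s)$ a.e., then no $z\in K_1\times\dots\times K_n$ satisfies*

$$\Big(\sum_\mu\tilde M_{\nu\mu}z^\mu+h^\nu,\ y-z^\nu\Big)\ge0\qquad\forall y\in K_\nu,\ \nu=1,\dots,n. \tag{7}$$

The proof shows that all constraints would have to be active at a solution. Small multipliers then produce a pole that is not square integrable, while large multipliers make one constraint inactive.

*Proof.* **Choice of constants.** Put $\beta:=-\det M>0$ and

$$P_M(t):=\det(M+\operatorname{diag}t)=\sum_{J\subseteq\{1,\dots,n\}}\det M[J]\prod_{\nu\notin J}t_\nu,\qquad \det M[\emptyset]:=1. \tag{8}$$

The constant term is $-\beta$ and all other coefficients are nonnegative. Hence $t\cdot\nabla P_M(t)\ge P_M(t)+\beta$ for $t\ge0$. Choose $\kappa\in(0,1]$ with $P_M\le-\beta/2$ on $[0,\kappa]^n$, and set

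$$L:=2\sqrt n\,(|M|+1)+1,\qquad s_0:=\frac{\kappa^2}{4L^2}.$$

Let $\Lambda$ bound the norm of the adjugate of $\tilde M+\operatorname{diag}t$ for $|\tilde M-M|\le1$ and $t\in[0,L/s_0]^n$. Choose $\eta\in(0,1]$ such that

$$(4\Lambda|M|\eta/\beta)^2\log(1/s_0)\le1/4. \tag{9}$$

Let $\sigma>0$ be the smallest singular value of $M$. Choose $0<\delta\le\min\{1,\eta\sigma/4\}$ so small that $|\tilde M-M|\le\delta$ implies

$$P_{\tilde M}<0\ \text{ on }[0,\kappa]^n,\qquad t\cdot\nabla P_{\tilde M}(t)\ge P_{\tilde M}(t)+\beta/2\ \text{ on }[0,L/s_0]^n. \tag{10}$$

Suppose that $z$ solves (7). Write $z(s)=\eta(1-s)\mathrm{Id}+V(s)$, where $V$ has rows $v^\nu$, and put

$$g:=\tilde Mz+h=\tilde MV+(1-s)B,\qquad B(s):=\eta\tilde M+\frac{h(s)}{1-s}.$$

Then $\|g\|_{L^2}\le L$ and $|B(s)-\eta M|\le2\delta\le\eta\sigma/2$. Thus, for a.e. $s$ and all unit vectors $\ell$,

$$|\ell^\top B(s)|\ge\eta\sigma/2,\qquad |B(s)|\le2\eta|M|. \tag{11}$$

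**Step 1: All constraints are active.** Let $t_\nu:=\|sg^\nu\|_*\le L$. If $t_\nu=0$, then $g^\nu=0$, so $(1-s)e_\nu^\top B=-e_\nu^\top\tilde MV$ has finite $*$-norm. This contradicts (11), because $\int_0^1(1-s)^2\,ds/s=\infty$. Hence $t_\nu>0$ for every $\nu$.

By (7), $v^\nu$ minimizes $v\mapsto(g^\nu,v)=(sg^\nu,v)_*$ over the unit ball of $\|\cdot\|_*$. Therefore

$$v^\nu=-sg^\nu/t_\nu,\qquad\|v^\nu\|_*=1, \tag{12}$$

and consequently

$$\big(\tilde M+s^{-1}\operatorname{diag}t\big)V(s)=-(1-s)B(s)\qquad\text{a.e.} \tag{13}$$

**Step 2: The matrix in (13) is nonsingular on $(0,1)$.** Put $\pi(s):=P_{\tilde M}(t/s)$. Suppose that $\pi(s_1)=0$ for some $s_1\in(0,1)$, and let $\ell$ be a unit left null vector of $\tilde M+s_1^{-1}\operatorname{diag}t$. Multiplying (13) by $\ell^\top$ and using (11) gives

$$L\,|s^{-1}-s_1^{-1}|\,|V(s)|\ge(1-s)\eta\sigma/2\qquad\text{a.e.}$$

Then $V$ is not square integrable near $s_1$, which is impossible.

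Since $s^n\pi(s)\to\prod_\nu t_\nu>0$ as $s\to0$, it follows that $\pi>0$ on $(0,1)$ and $\pi(1)\ge0$. By (10), there is an index $\mu$ with $t_\mu>\kappa$.

**Step 3: The constraint of player $\mu$ is inactive.** On $[s_0,1]$, inequality (10) gives $-s\pi'(s)\ge\beta/2$. Hence $\pi(s)\ge\beta(1-s)/2$ there. Cramer's rule, (11) and (13) yield $|V(s)|\le4\Lambda|M|\eta/\beta$ a.e. on $[s_0,1]$. By (9),

$$\int_{s_0}^1|v^\mu|^2\,\frac{ds}s\le\frac14 .$$

On the remaining interval, (12) gives

$$\int_0^{s_0}|v^\mu|^2\,\frac{ds}s=\frac1{t_\mu^2}\int_0^{s_0}s|g^\mu|^2\,ds\le\frac{s_0L^2}{\kappa^2}=\frac14 .$$

Thus $\|v^\mu\|_*^2\le1/2$, contradicting (12). □

### 3.2 Embedding the Model Problem

In case (I), linearizing $\Phi$ would not suffice. The remainder would be small only in norm, whereas Proposition 3.1 requires a pointwise bound on $h$. We therefore restrict the players to Gaussian random variables. Gaussian integration by parts [17] then turns the nonlinearity into a small change of the matrix $M$.

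**Lemma 3.2.** *Let $M\in\mathcal M$, $\delta>0$ and $\varepsilon_k>0$ for $k\ge1$. There are $\hat x\in X$, $c_0>0$ and bounded linear operators $E_\nu:\ell^2\to X_\nu$ with the following property. For each $z\in(\ell^2)^N$ with $\max_\nu\|z^\nu\|\le2$, there is a matrix $\tilde M$ with $|\tilde M-M|\le\delta$ and*

$$\Big|c_0\langle F_\nu(\hat x+Ez),E_\nu e_k\rangle-\sum_\mu\tilde M_{\nu\mu}z_k^\mu\Big|\le\varepsilon_k\qquad\text{for all }\nu,k, \tag{14}$$

*where $Ez:=(E_\nu z^\nu)_\nu$.*

*Proof.* **Case (Q).** Let $(a_k)$ generate $M$. We take $\hat x=0$, $c_0=1$, $\tilde M=M$ and $E_\nu e_k:=a_k^\nu$, after passing to a subsequence as follows.

First arrange that $|(a_j^\nu,a_k^\nu)|\le2^{-j-k}$ for $j\ne k$. This persists for further subsequences and gives $\|E_\nu\|^2\le1+\sup_k\|a_k\|^2$. The points $Ez$ therefore lie in a bounded set $Z$ that does not depend on later choices. Since $T(Z)$ is relatively compact, $\sup_{x\in Z}|(T_\nu(x),a_k^\nu)|\to0$.

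Put $\varepsilon_k':=\varepsilon_k/(4N+1)$. Select a further subsequence such that, for all $\nu,\mu$ and $j\neq k$,

$$\sup_{x\in Z}|(T_\nu(x),a_k^\nu)|\le\varepsilon_k',\qquad|(A_{\nu\mu}a_k^\mu,a_k^\nu)-M_{\nu\mu}|\le\varepsilon_k',\qquad|(A_{\nu\mu}a_j^\mu,a_k^\nu)|\le2^{-j}\varepsilon_k'.$$

This can be done inductively: each new term must meet finitely many conditions, and all sufficiently late terms meet them. As $|z_j^\mu|\le2$, the left-hand side of (14) is at most $(1+2N+2N)\varepsilon_k'=\varepsilon_k$.

**Case (I).** Let $\hat x$ and $a$ generate $M$. All nonatomic standard probability spaces are isomorphic [9, Thm. 17.41]. Hence $\Omega$, with normalized Lebesgue measure, carries independent standard normal variables $\gamma_1,\gamma_2,\dots$ that generate its $\sigma$-algebra up to null sets. For $\tau\in(0,1]$ and indices $j_1<j_2<\dots$ to be chosen, put

$$W_\nu:=\sum_kz_k^\nu\gamma_{j_k},\qquad E_\nu z^\nu:=\tau W_\nu a^\nu,\qquad c_0:=\tau^{-2}.$$

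Each $W_\nu$ is centered normal with variance $\|z^\nu\|^2$. Thus $E_\nu$ is bounded into $L^p$, and the points $\hat x+Ez$ lie in a bounded set $Z$ independent of $\tau$ and $(j_k)$.

Define $\varphi:\Omega\times\mathbb R^N\to\mathbb R^N$ by

$$\varphi_\nu(\xi,w):=\tau^{-1}a^\nu\cdot\Big[\Phi_\nu\big(\xi,\hat x+\tau(w_1a^1,\dots,w_Na^N)\big)-\Phi_\nu(\xi,\hat x)\Big],$$

where $\hat x$ and $a$ are evaluated at $\xi$. Then

$$c_0\langle F_\nu(\hat x+Ez),E_\nu e_k\rangle=\int_\Omega\varphi_\nu(\xi,W)\gamma_{j_k}\,d\xi+\tau^{-1}\big\langle G_\nu(\hat x)+T_\nu(\hat x+Ez),\gamma_{j_k}a^\nu\big\rangle. \tag{15}$$

*Choice of $\tau$.* Let $\mathcal B$ be the space of $C^1$ maps $\psi:\mathbb R^N\to\mathbb R^N$ with $\psi(0)=0$ and $|\psi'(w)|=o(|w|^{q+1})$ as $|w|\to\infty$, normed by

$$\|\psi\|_{\mathcal B}:=\sup_w\frac{|\psi'(w)|}{(1+|w|)^{q+1}}.$$

It is isometric to a closed subspace of $C_0(\mathbb R^N;\mathbb R^{N\times N})$ and hence is a separable Banach space. We have $|\psi(w)|\le\|\psi\|_{\mathcal B}(1+|w|)^{q+2}$. By the Cauchy–Schwarz inequality and the bounds on Gaussian moments, there is a constant $c_1$, independent of $z$, $j$ and $(j_k)$, such that

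$$\Big|\int_\Omega\psi(\xi,W)\gamma_j\,d\xi\Big|+\Big|\int_\Omega D_w\psi(\xi,W)\,d\xi\Big|\le c_1\|\psi\|_{L^2(\Omega;\mathcal B)}\qquad\forall\psi\in L^2(\Omega;\mathcal B). \tag{16}$$

The growth condition gives $|D_w\varphi(\xi,w)|\le c_2(1+|w|)^q$, uniformly in $\xi$ and $\tau$. The map $\xi\mapsto\varphi(\xi,\cdot)\in\mathcal B$ is therefore bounded. It is strongly measurable because $\mathcal B$ is separable and its norm is a supremum over countably many $w$.

Let $\varphi^0(\xi,w):=D_w\varphi(\xi,0)w$. This map does not depend on $\tau$, and $\int_\Omega D_w\varphi^0\,d\xi=M$. As $\tau\to0$, we have $D_w\varphi(\xi,\cdot)\to D_w\varphi^0(\xi,\cdot)$ locally uniformly. By the growth bound, $\varphi(\xi,\cdot)\to\varphi^0(\xi,\cdot)$ in $\mathcal B$, and dominated convergence gives $\varphi\to\varphi^0$ in $L^2(\Omega;\mathcal B)$.

Fix $\tau$ with $c_1\|\varphi-\varphi^0\|_{L^2(\Omega;\mathcal B)}\le\delta$. By (16), the matrix

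$$\tilde M:=\int_\Omega D_w\varphi(\xi,W)\,d\xi$$

satisfies $|\tilde M-M|\le\delta$ for every $z$ under consideration and every choice of $(j_k)$.

*Choice of $(j_k)$.* Let $\mathcal S_j$ be the set of simple $\mathcal B$-valued functions that are measurable with respect to $\gamma_1,\dots,\gamma_{j-1}$. These sets increase, and their union is dense in $L^2(\Omega;\mathcal B)$. Hence $\omega_j:=\operatorname{dist}(\varphi,\mathcal S_j)\to0$.

Write $W=W'+z_k\gamma_{j_k}$ with $z_k:=(z_k^1,\dots,z_k^N)^\top$. The variable $\gamma_{j_k}$ is independent of $(W',\gamma_1,\dots,\gamma_{j_k-1})$. Integration by parts in this variable gives

$$\int_\Omega\psi(\xi,W)\gamma_{j_k}\,d\xi=\Big(\int_\Omega D_w\psi(\xi,W)\,d\xi\Big)z_k\qquad\forall\psi\in\mathcal S_{j_k}.$$

Applying (16) to $\varphi-\psi$ and using $|z_k|\le2\sqrt N$, we obtain

$$\Big|\int_\Omega\varphi(\xi,W)\gamma_{j_k}\,d\xi-\tilde Mz_k\Big|\le2\sqrt N\,c_1\,\omega_{j_k}. \tag{17}$$

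The $\gamma_j$ are orthogonal and bounded in $L^2$, and they are bounded in $L^p$. Thus $\gamma_ja^\nu\rightharpoonup0$ in $X_\nu$. Since $T(Z)$ is relatively compact,

$$\omega_j':=\tau^{-1}\max_\nu\sup_{x\in Z}\big|\langle G_\nu(\hat x)+T_\nu(x),\gamma_ja^\nu\rangle\big|\to0 .$$

Neither $\omega_j$ nor $\omega_j'$ depends on $z$ or $(j_k)$. We may therefore choose $(j_k)$ with $2\sqrt Nc_1\omega_{j_k}+\omega_{j_k}'\le\varepsilon_k$. Now (15) and (17) give (14). □

**Theorem 3.3.** *Let $F:X\to X^*$ be any operator satisfying Assumption 2.2, not necessarily derived from a game. If some $M\in\mathcal M$ has a negative principal minor, then there are admissible sets $C_\nu\subseteq X_\nu$ such that $\mathrm{VI}(F,C_1\times\dots\times C_N)$ has no solution.*

*Proof.* Let $J$ be minimal with $\det M[J]<0$, and renumber the players so that $J=\{1,\dots,n\}$. Proposition 3.1, applied to $M[J]$, provides $\delta$ and the sets $K_1,\dots,K_n$. Put $K_\nu:=\{0\}$ for $\nu>n$.

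The functions $(1-s)s^ie_l$, with $i\ge0$ and $1\le l\le n$, span a dense subspace of $H$. Orthonormalizing them gives an orthonormal basis $(\phi_k)$ with $|\phi_k(s)|\le b_k(1-s)$ for suitable $b_k>0$. We use this basis to identify $H$ with $\ell^2$.

Apply Lemma 3.2 with $\varepsilon_k:=2^{-k}\delta/(nb_k)$, and define

$$C_\nu:=\hat x^\nu+E_\nu K_\nu .$$

These sets are nonempty, convex and weakly compact, hence admissible.

Suppose that $x=\hat x+Ez$, with $z^\nu\in K_\nu$, solves the variational inequality. Then $(E_\nu^*F_\nu(x),y-z^\nu)\ge0$ for all $y\in K_\nu$ and all $\nu$. By (14), for $\nu\le n$,

$$c_0E_\nu^*F_\nu(x)=\sum_{\mu\le n}\tilde M_{\nu\mu}z^\mu+h^\nu,\qquad h^\nu=\sum_kh_k^\nu\phi_k,\quad|h_k^\nu|\le\varepsilon_k .$$

It follows that $|h^\nu(s)|\le\delta(1-s)/n$ and thus $|h(s)|\le\delta(1-s)$. Also $|\tilde M[J]-M[J]|\le\delta$. So $(z^1,\dots,z^n)$ solves (7), contradicting Proposition 3.1. □

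## 4 Characterization of Universal Solvability

It remains to pass from principal minors to weights. The separation argument we use is modeled on the theory of diagonally stable matrices; see Barker, Berman and Plemmons [1] and, in particular, Kraaijevanger's characterization by Hadamard products [11]. That infinite dimensions can make a diagonal scaling test exact is familiar from robust control [13].

**Proposition 4.1.** *Let Assumption 2.2 hold. If the game is universally solvable, then every class satisfies Rosen's condition with some positive weights.*

*Proof.* By Theorem 3.3, all principal minors of all test matrices are nonnegative. Let $J$ be a class and $\mathbf 1:=(1,\dots,1)^\top\in\mathbb R^J$. By Lemma 2.6(a), the set $\mathcal W:=\{M[J]\mathbf 1:M\in\mathcal M\}$ is a convex cone.

This cone contains no vector with all components negative. Indeed, if $t:=-M[J]\mathbf 1$ were componentwise positive, then $M[J]+\operatorname{diag}t$ would annihilate $\mathbf 1$. But (8) shows that its determinant is at least $\prod_\nu t_\nu>0$.

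Separating $\mathcal W$ from the open negative orthant gives $r\in\mathbb R^J$ with $r\ge0$, $r\ne0$ and $r\cdot w\ge0$ on $\mathcal W$. By the invariance in Lemma 2.6(a),

$$\sum_{\nu,\mu\in J}r_\nu M_{\nu\mu}\zeta_\nu\zeta_\mu\ge0\qquad\forall M\in\mathcal M,\ \zeta\in\mathbb R^J. \tag{18}$$

Suppose that some weight vanishes. Since $J$ is strongly connected, it contains a path from a player with zero weight to a player with positive weight. So there are $\mu,\nu\in J$ such that $\mu$ influences $\nu$ and $r_\mu=0<r_\nu$.

In (18), take $\zeta_\nu=1$, let $\zeta_\mu$ be arbitrary, and set the other components to zero. This gives $M_{\nu\nu}+\zeta_\mu M_{\nu\mu}\ge0$ for all $\zeta_\mu\in\mathbb R$. Hence $M_{\nu\mu}=0$ for all $M\in\mathcal M$, contradicting Lemma 2.6(c). All weights are therefore positive, and Lemma 2.6(b) finishes the proof. □

We can now state the main result.

**Theorem 4.2.** *Let Assumption 2.2 hold and let the game be irreducible. Then the following are equivalent.*

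*(a) The NEP has an equilibrium for all admissible sets $C_1,\dots,C_N$.*

*(b) The GNEP has a generalized Nash equilibrium for every admissible $\mathcal F$.*

*(c) There is $r\in(0,\infty)^N$ such that the GNEP has an $r$-normalized equilibrium for every admissible $\mathcal F$.*

*(d) There is $r\in(0,\infty)^N$ such that $F^r$ is the sum of a bounded continuous monotone operator and a completely continuous operator.*

*(e) The game satisfies Rosen's condition with some positive weights.*

*In particular, these properties do not depend on $T$.*

*Proof.* Proposition 4.1 gives (a)⇒(e), Lemma 2.5 gives (e)⇒(d), and Proposition 2.1 gives (d)⇒(c). The implications (c)⇒(b)⇒(a) follow from the definitions. □

The weights that work in (c) can be identified exactly, and irreducibility is not needed for this.

**Theorem 4.3.** *Let Assumption 2.2 hold and fix $r\in(0,\infty)^N$. Then the following are equivalent.*

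*(a) An $r$-normalized equilibrium exists for every admissible $\mathcal F$.*

*(b) The game satisfies Rosen's condition with weights $r$.*

*(c) $F^r$ is pseudomonotone.*

*Proof.* Lemma 2.5 and Proposition 2.1 give (b)⇒(c)⇒(a).

Assume (a), and regard $F^r$ as an operator with a single block. It satisfies Assumption 2.2 with $N=1$, and each number $\sum_{\nu,\mu}r_\nu M_{\nu\mu}$, $M\in\mathcal M$, is one of its $1\times1$ test matrices. These numbers are nonnegative by Theorem 3.3. Lemma 2.6(b) now gives (b). □

For affine $F$ on a Hilbert space, the equivalence of (a) and (c) is essentially the theorem of Ernst and Théra [4]. For $r=(1,\dots,1)$, Theorem 4.3 gives the weakest hypothesis, within our class, under which the conclusion of [7, Thm. 2.3] holds for all admissible sets.

For pure integral games, universal solvability also restricts how equilibria can fail to be unique.

**Corollary 4.4.** *Consider an irreducible game of type (I) with $T=0$. If its set of Nash equilibria is nonconvex for one choice of admissible strategy sets, then it is empty for another.*

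*Proof.* If the game is universally solvable, then (3) holds with some positive $r$, so $F^r$ is continuous and monotone. By Minty's lemma [10, Ch. III], the solution set of $\mathrm{VI}(F^r,C)$ equals $\{x\in C:\langle F^r(y),y-x\rangle\ge0\ \forall y\in C\}$, which is convex. □

## 5 Further Results for Reducible Games

Number the classes $J_1,\dots,J_l$ so that no player influences a player of an earlier class. For pure integral games, the necessary condition of Proposition 4.1 is also sufficient.

**Theorem 5.1.** *A game of type (I) with $T=0$ is universally solvable if and only if every class satisfies Rosen's condition with some positive weights.*

*Proof.* Only sufficiency remains. For $\nu\in J_j$, the operator $F_\nu$ does not depend on the strategies of later classes. Suppose that the strategies of the earlier classes have been determined. By (3), $(r_\nu F_\nu)_{\nu\in J_j}$ is then a bounded continuous monotone operator of the strategies of $J_j$. Proposition 2.1 solves its variational inequality on $\prod_{\nu\in J_j}C_\nu$. After $l$ steps we have a Nash equilibrium. □

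For general $T$, we can determine how much Tikhonov regularization is needed to guarantee existence.

**Theorem 5.2.** *Let Assumption 2.2 hold in case (Q), or in case (I) with $p=2$ and $q=0$. Let $\alpha^*$ be the infimum of all $\alpha\in\mathbb R$ for which the principal part $G+\alpha\,\mathrm{Id}$ satisfies Rosen's condition, for the set of all players, with some positive weights. For $\alpha\ge0$, consider the costs $\theta_\nu(x)+\frac\alpha2\|x^\nu\|^2$.*

*(a) If $\alpha>\alpha^*$, there is $r\in(0,\infty)^N$ such that an $r$-normalized equilibrium exists for every admissible $\mathcal F$.*

*(b) If $\alpha<\alpha^*$, some NEP with admissible strategy sets has no equilibrium.*

*Proof.* Rosen's condition persists when $\alpha$ increases, so (a) follows from Theorem 4.3.

For (b), suppose that the regularized game is universally solvable, and let $\varepsilon>0$. We show that $\alpha^*\le\alpha+\varepsilon$. Regularization does not change the classes. By Proposition 4.1, each class satisfies Rosen's condition for $G+\alpha\,\mathrm{Id}$ with positive weights $r_\nu$.

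For $\vartheta\in(0,1)$, give player $\nu\in J_j$ the weight $\vartheta^{2j}r_\nu$. In the form (2) or (3) for $G+(\alpha+\varepsilon)\mathrm{Id}$ and the set of all players, substitute $a^\nu=\vartheta^{-j}r_\nu^{-1/2}b^\nu$. The terms behave as follows.

- The term $\varepsilon\,\mathrm{Id}$ contributes $\varepsilon\|b\|^2$.
- The remaining terms within each class have a nonnegative sum, or a nonnegative lower limit in case (Q).
- A term with $\nu\in J_j$, $\mu\in J_i$ and $i>j$ vanishes, or tends to zero in case (Q).
- A term with $\nu\in J_j$, $\mu\in J_i$ and $i<j$ carries the factor $\vartheta^{j-i}$. Since $A$ or $D_v\Phi$ is bounded, these terms total at most $c_3\vartheta\|b\|^2$ in absolute value, with $c_3$ independent of $\vartheta$.

Rosen's condition therefore holds once $c_3\vartheta\le\varepsilon$. Letting $\varepsilon\to0$ gives $\alpha^*\le\alpha$. □

## 6 Applications

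All games in this section are irreducible, so Theorem 4.2 gives exact criteria.

### 6.1 Bilinear Games

Let $X_1,X_2$ be Hilbert spaces and $\theta_\nu(x):=(x^1,B_\nu x^2)$, with noncompact bounded linear operators $B_1,B_2:X_2\to X_1$. Condition (2) requires

$$\liminf_{k\to\infty}\,\big(a_k^1,(r_1B_1+r_2B_2)a_k^2\big)\ge0\qquad\text{whenever }a_k\rightharpoonup0.$$

Choosing $a_k^1:=-(r_1B_1+r_2B_2)a_k^2$ shows that this holds exactly when $r_1B_1+r_2B_2$ is compact. Hence such a game is universally solvable **if and only if it is zero-sum up to positive rescaling and a compact operator**. In this class, the existence theorem for bimatrix games survives only for compact perturbations of the minimax setting.

### 6.2 Optimal Control with Coupled Control Costs

Let $S:L^2(\Omega)^3\to L^2(\Omega)$ be a compact linear control-to-state map, such as the elliptic solution operator in [7, Sec. 6]. For $b\neq0$, with indices taken modulo $3$, consider

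$$\theta_\nu(u):=\tfrac12\|Su-y_d^\nu\|_{L^2}^2+\tfrac12\|u^\nu+b\,u^{\nu+1}\|_{L^2}^2,\qquad\nu=1,2,3.$$

The principal part has the constant Jacobian $\mathrm{Id}+b\Pi$, where $\Pi$ is the cyclic permutation matrix. The weights satisfying (3) form a convex set invariant under cyclic shifts, so it suffices to test equal weights. The symmetric part of $\mathrm{Id}+b\Pi$ has eigenvalues $1+b$ and $1-b/2$. The game is therefore universally solvable if and only if

$$-1\le b\le2 .$$

In this range it also has a normalized equilibrium under any control and state constraints that define an admissible set.

For comparison, consider the weighted Nikaido-Isoda function $\sum_\nu r_\nu[\theta_\nu(u)-\theta_\nu(w^\nu,u^{-\nu})]$. Up to terms that are weakly sequentially continuous in $u$, it equals

$$\sum_\nu r_\nu\big[\tfrac12\|u^\nu\|^2+b(u^\nu,u^{\nu+1})\big].$$

Such a form is weakly lower semicontinuous exactly when its coefficient matrix is positive semidefinite. By the same calculation as above, the hypothesis of [7] holds only for $-\frac12\le b\le1$, even after rescaling.

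For $b>2$, all principal minors of $\mathrm{Id}+b\Pi$ are positive, so the obstruction is not visible in the minors of the Jacobian. It appears when $a^1,a^2,a^3$ in (5) are unit vectors of $L^2(\Omega)$ at mutual angles $2\pi/3$. The test matrix is then $\mathrm{Id}-\frac b2\Pi$, with determinant $1-b^3/8<0$.

### 6.3 A Differential Game with Two Discount Rates

Let $u^1,u^2\in L^2(0,t_f)$ drive a linear ordinary differential equation with bounded coefficients, fixed initial value and state $y$. For $b\ne0$, put

$$\theta_\nu(u):=\int_0^{t_f}e^{-\rho_\nu t}\Big[\tfrac12|y-y_d^\nu|^2+\tfrac12(u^\nu)^2-(-1)^\nu b\,u^1u^2\Big]dt,\qquad\nu=1,2 .$$

With $w_\nu(t):=r_\nu e^{-\rho_\nu t}$, condition (3) reads $b^2(w_1-w_2)^2\le4w_1w_2$, or equivalently

$$\big|b\sinh\big(\tfrac12\log(w_1/w_2)\big)\big|\le1\qquad\text{on }[0,t_f].$$

The function $\log(w_1/w_2)$ ranges over an interval of length $|\rho_1-\rho_2|t_f$, and the best weights center this interval at zero. The game is universally solvable if and only if

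$$|b|\,\sinh\big(|\rho_1-\rho_2|\,t_f/4\big)\le1 .$$

Equal discount rates thus allow every horizon, while any difference between them produces a finite critical horizon.

### 6.4 A Nonlinear Integral Game

Let $f\in C^1(\mathbb R)$ be nonconstant with bounded derivative. On $L^2(\Omega)^2$, consider

$$\theta_1(u):=\tfrac12\|u^1-f(u^2)\|_{L^2}^2,\qquad\theta_2(u):=\tfrac12\|u^2+f(u^1)\|_{L^2}^2 .$$

Condition (3) reads $|r_1f'(v_2)-r_2f'(v_1)|\le2\sqrt{r_1r_2}$ for all $v_1,v_2$. Taking extreme values of $f'$ in both orders and adding gives

$$(r_1+r_2)(\sup f'-\inf f')\le4\sqrt{r_1r_2}\le2(r_1+r_2).$$

Conversely, equal weights work whenever $\sup f'-\inf f'\le2$. The game is therefore universally solvable if and only if

$$\sup f'-\inf f'\le2 .$$

The slope of the reaction function may be arbitrarily large; only its variation matters.

## 7 Final Remarks

For irreducible games of quadratic or integral type, a rescaled version of Brezis's theorem accounts for every existence guarantee that holds for all admissible strategy sets. Whenever such a guarantee holds, some $F^r$ is bounded and pseudomonotone. This is the class of operators for which the multiplier-penalty approach is developed in [8].

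Some structural assumption is needed for this conclusion. On $\ell^2\times\ell^2$, the costs

$$\theta_1(x):=\exp\big((e_1,x^2)\big)\,(x^1,x^2),\qquad\theta_2(x):=-(x^1,x^2)$$

have the same best responses as a bilinear zero-sum game, so the game is universally solvable. For $x_k:=(x^1\pm e_k,\,x^2+e_k)$, however,

$$\langle F^r(x_k),x_k-x\rangle\to\pm\big[r_1\exp\big((e_1,x^2)\big)-r_2\big].$$

For every $r$, this limit is negative for a suitable $x$ and sign. Hence no $F^r$ is pseudomonotone.

Our results concern all admissible sets at once, and a game that violates Rosen's condition can still have equilibria for particular constraints. Two questions are left open. The first is the critical case $\alpha=\alpha^*$ of Theorem 5.2 for reducible games not covered by Theorem 5.1. The second is whether the counterexamples in case (I) can be chosen bounded in $L^\infty$, which the Gaussian construction does not achieve.
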